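# Minor-road capacity under reversible Markov platooning: a variational formula and a sharp threshold for the ordering of driver behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the major stream at an unsignalized intersection is Poisson, inconsistent drivers give the minor road a higher capacity than drivers with a constant critical gap of the same mean, and consistent drivers give it a lower one. We determine what remains of this ordering when the major stream is a Markov modulated Poisson process. Drivers are patient and use their whole critical gap to cross. The background process is assumed reversible, as every two-phase process is, so that headways are mixtures of exponentials.

We derive a variational formula for the capacity with consistent drivers. The first inequality of the ordering always holds. The second holds whenever the mean critical gap times the largest rate in the mixture is at most $\kappa\approx3.287$, where $\kappa/(1-e^{-\kappa})=2+\sqrt2$. This constant cannot be increased, even for two phases. Without the restriction, consistent drivers can outperform the constant gap by an arbitrarily large factor.

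We also show that, for each behavior, the infimum of the capacity over all reversible streams with a given mean flow is the convex envelope of the Poisson capacity curve. Hence reversible platooning never lowers the capacity if the critical gap is constant or has an increasing failure rate. For other distributions it can.

## 1 Introduction

Gap acceptance models have been used to compute the capacity of a minor road at least since Tanner [12]; see Heidemann and Wegmann [9] for an overview. A minor-road driver crosses once the major road offers an interval of length $T$, the *critical gap*, without traffic. Three behaviors are standard:

- Under B$_1$ the critical gap is a constant.
- Under B$_2$ (*inconsistent* behavior) it is drawn anew for each attempt.
- Under B$_3$ (*consistent* behavior) it is drawn once for each driver.

Let $\bar\lambda_1,\bar\lambda_2,\bar\lambda_3$ be the corresponding capacities, with the constant in B$_1$ equal to $\mathbb E[T]$. For a Poisson major stream they have closed forms [7, 9]. Abhishek, Boon, Mandjes and Núñez-Queija [2, 3] deduced from Jensen's inequality that

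$$\bar\lambda_2\ge\bar\lambda_1\ge\bar\lambda_3. \tag{1.1}$$

Real traffic comes in platoons. In [3] the major stream is therefore modeled as a Markov modulated Poisson process (MMPP), and the capacities are computed from systems of linear equations. The starting point of the present paper is the work of Abhishek, Boon and Núñez-Queija [1], who obtain the waiting time distribution in this model from the $M^X/\text{semi-Markov}/1$ queue. In their two-phase examples consistent drivers suffer the longest delays, and platooning shortens the delays when the major flow is high.

These computations raise two questions. Does (1.1) survive platooning? Is a Poisson calculation of the capacity on the safe side? To our knowledge, neither has been answered by a theorem. The difficult case is B$_3$: the driver who is waiting when a gap opens has been selected by the preceding gaps, so the capacity cannot be computed one gap at a time.

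We answer both questions for reversible background processes, in three steps.

First, we express $1/\bar\lambda_3$ as the minimum of a quadratic functional (Theorem 1), in the spirit of Thomson's principle for electrical networks [8]. This yields an upper bound on $\bar\lambda_3$ in terms of the headway distribution (Theorem 2).

Second, we show that $\bar\lambda_2\ge\bar\lambda_1$ always holds, and that $\bar\lambda_1\ge\bar\lambda_3$ holds if $\theta_{\max}\mathbb E[T]\le\kappa\approx3.287$. Here $\theta_{\max}$ is the largest exponential rate in the headway distribution. The constant is sharp, and the ratio $\bar\lambda_3/\bar\lambda_1$ is unbounded in general (Theorem 3). For $\mathbb E[T]=7$ seconds the threshold is about 1690 veh/h.

Third, we find the worst reversible platooning with a given mean flow, and thereby the exact condition under which the Poisson formula is conservative (Theorem 4).

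Our results concern capacities, and so decide which of the queues in [1] are stable. We do not order the mean delays of two stable queues.

Section 2 describes the model, and Section 3 derives the capacity formulas. Driver behavior is treated in Section 4 and platooning in Section 5. Section 6 gives numerical examples.

## 2 The gap acceptance model

### 2.1 Model description

The background process $J(t)$ is an irreducible Markov process on $\{1,\dots,N\}$ with generator $Q=[\mu_{ij}]$ and stationary distribution $\pi$. We write $\mu_i=-\mu_{ii}$. In phase $i$, major-road vehicles pass at Poisson rate $q_i\ge0$, and the mean flow $\bar q=\sum_i\pi_iq_i$ is positive.

We call the MMPP *reversible* if $\pi_i\mu_{ij}=\pi_j\mu_{ji}$ for all $i,j$. This holds for $N=2$ and for all birth-and-death processes. **Except in Remark 2, the MMPP is assumed reversible.**

Critical gaps are independent of each other and of the major stream. They are distributed as a random variable $T>0$ with finite mean $\tau$. Under B$_1$ they equal $\tau$.

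Service is defined as in [1]. The first attempt starts when the vehicle reaches the stop line. An attempt with critical gap $t$ succeeds if no major-road vehicle passes in the next $t$ time units, and the service ends after these $t$ units. Otherwise, a new attempt starts when that vehicle passes. We do not consider impatience or separate merging times; for these, see [4].

Put
$$K=-Q,\qquad D=\operatorname{diag}(q_i),\qquad A=K+D,\qquad \langle u,v\rangle=\sum_i\pi_iu_iv_i .$$
Norms, adjoints and matrix inequalities refer to this inner product. The matrix $K$ is self-adjoint and positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. We write $K^+$ for its inverse on $\mathbf 1^\perp$.

The matrix $A$ is positive definite. Let $0<\theta_1\le\dots\le\theta_N$ be its eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_N$. By the Perron–Frobenius theorem we may take $u_1>0$. Define
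$$\omega_k=\langle\mathbf 1,u_k\rangle,\qquad w_k=\omega_k^2,\qquad p_k=w_k\theta_k/\bar q .$$
Since $A\mathbf 1=D\mathbf 1$, we have
$$\sum_kw_k=1,\qquad\sum_kw_k\theta_k=\bar q,\qquad\sum_kw_k\theta_k^2=\sum_i\pi_iq_i^2. \tag{2.1}$$

Given $J(0)=i$, the probability that no vehicle passes in $[0,t]$ and $J(t)=j$ is $[e^{-At}]_{ij}$. A typical headway therefore exceeds $t$ with probability $\sum_kp_ke^{-\theta_kt}$. This representation is classical for reversible chains [10]. We set
$$\theta_{\max}=\max\{\theta_k:w_k>0\}.$$
Gershgorin's theorem gives $\theta_{\max}\le\max_i(q_i+2\mu_i)$. For $N=2$ we also have $\theta_{\max}\le\max_iq_i+\mu_1+\mu_2$.

### 2.2 Service times

Let $P_{ij}$ be the probability that a service which starts in phase $i$ ends in phase $j$, and let $m_i$ be its mean duration. The matrix $P$ has positive entries. If $\nu$ is its stationary distribution, the *capacity* is
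$$\bar\lambda=1\Big/\sum_i\nu_im_i ,$$
the departure rate from a saturated minor road. The queue of [1], with batch arrival rate $\lambda$ and batch size $B$, is stable if $\lambda\mathbb E[B]<\bar\lambda$ and unstable if $\lambda\mathbb E[B]>\bar\lambda$; cf. [4].

Write $L(x)=\mathbb E[e^{-xT}]$ and $f_t(x)=(e^{xt}-1)/x$, with $f_t(0)=t$. For a Poisson major stream of rate $x$, the capacities are [2, 9]
$$h_1(x)=\frac1{f_\tau(x)},\qquad h_2(x)=\frac{xL(x)}{1-L(x)},\qquad h_3(x)=\frac1{\mathbb E[f_T(x)]},$$
where $h_i(0)=1/\tau$ and $1/\infty=0$. The following factorization underlies the rest of the paper.

**Lemma 1.** *Under B$_i$, for $i=1,2$, we have*
$$P=(H+K)^{-1}H,\qquad m=(H+K)^{-1}\mathbf 1,\qquad\text{where } H=h_i(A).$$

**Proof.** B$_1$ is a special case of B$_2$. Let $R=\mathbb E\int_0^Te^{-At}\,dt=A^{-1}(I-L(A))$. Conditioning on the first attempt, as in [1, Section 3], gives
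$$P=L(A)+RDP,\qquad m=R\mathbf 1+RDm.$$
The row sums of $RD$ are less than one, so $m$ is finite. Since $D=A-K$, we have $I-RD=L(A)+RK=R(H+K)$. The result follows. $\Box$

## 3 Capacity of the minor road

### 3.1 B$_1$ and B$_2$ (Constant gap and inconsistent behavior)

Since $H\mathbf 1=(H+K)\mathbf 1$, Lemma 1 gives $\langle H\mathbf 1,Pu\rangle=\langle H\mathbf 1,u\rangle$ for all $u$, and $\langle H\mathbf 1,m\rangle=1$. Hence $\nu_j$ is proportional to $\pi_j(H\mathbf 1)_j$, and
$$\bar\lambda_i=\langle\mathbf 1,h_i(A)\mathbf 1\rangle=\sum_kw_kh_i(\theta_k),\qquad i=1,2. \tag{3.1}$$
This is the classical count of departures per gap [9] in spectral form. It shows that averaging Poisson capacities over traffic regimes is exact for B$_1$ and B$_2$, provided that the pairs $(\pi_i,q_i)$ are replaced by $(w_k,\theta_k)$.

### 3.2 B$_3$ (Consistent behavior)

Write $F_t=f_t(A)$ and $H_t=F_t^{-1}$. By Lemma 1, a driver with critical gap $t$ has
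$$P_t=(H_t+K)^{-1}H_t,\qquad m_t=(H_t+K)^{-1}\mathbf 1 .$$
Under B$_3$ we have $P=\mathbb E[P_T]$ and $m=\mathbb E[m_T]$.

Call $X:(0,\infty)\to\mathbb R^N$ *admissible* if it is bounded and measurable, and $\langle\mathbf 1,X(t)\rangle=1$ for all $t$. Writing $X$ also for $X(T)$, define
$$\mathcal E(X)=\mathbb E\langle X,F_TX\rangle+\mathbb E\langle X-\mathbb EX,\,K^+(X-\mathbb EX)\rangle .$$

**Theorem 1.** *The capacity with consistent drivers satisfies*
$$1/\bar\lambda_3=\min\{\mathcal E(X):X\text{ admissible}\}. \tag{3.2}$$
*Both sides are finite if and only if $\mathbb E[e^{\theta_1T}]<\infty$.*

**Proof.** For admissible $X$, the Cauchy–Schwarz inequality gives
$$1\le\langle\mathbf 1,H_t\mathbf 1\rangle\,\langle X(t),F_tX(t)\rangle .$$
As $H_t\le I/f_t(\theta_1)$, it follows that
$$\mathcal E(X)\ge\mathbb E[f_T(\theta_1)]. \tag{3.3}$$
Let $\Pi$ be the orthogonal projection on $u_1$. Then $H_t\ge\Pi/f_t(\theta_1)$, and $\Pi+K$ is positive definite because $\omega_1\neq0$. Hence $\|m_t\|\le C(1+f_t(\theta_1))$ for some constant $C$. If $m$ has an infinite entry, then $\mathbb E[f_T(\theta_1)]=\infty$, and both sides of (3.2) are infinite.

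Now let $m$ be finite and put $\gamma=1/\bar\lambda_3$. The Poisson equation $m+Pv=v+\gamma\mathbf 1$ has a solution $v$. Define
$$d_t=m_t+P_tv-v,\qquad X^*(t)=H_td_t .$$
Then $\mathbb E[d_T]=\gamma\mathbf 1$. From $(H_t+K)(d_t+v)=\mathbf 1+H_tv$ we obtain
$$X^*(t)=\mathbf 1-K(d_t+v).$$
Thus $\langle\mathbf 1,X^*(t)\rangle=1$. Also, $K(d_t+v)=(I-P_t^*)\mathbf 1+KP_tv$ is bounded in $t$, because $P_t$ is stochastic. So $X^*$ is admissible, and
$$F_tX^*(t)=d_t,\qquad X^*(t)-\mathbb EX^*=-Kd_t. \tag{3.4}$$

Let $\mathcal E(\cdot,\cdot)$ be the bilinear form of $\mathcal E$, and let $Y$ be admissible. Since $Y-\mathbb EY\perp\mathbf 1$, (3.4) gives
$$\mathcal E(Y,X^*)=\mathbb E\langle Y,d_T\rangle-\mathbb E\langle Y-\mathbb EY,d_T\rangle=\langle\mathbb EY,\gamma\mathbf 1\rangle=\gamma .$$
Therefore $\mathcal E(X^*)=\gamma$ and $\mathcal E(Y)=\gamma+\mathcal E(Y-X^*)\ge\gamma$. This proves (3.2). The finiteness criterion follows from (3.3) and the bound on $m_t$. $\Box$

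The finiteness criterion extends the known one for Poisson traffic [2], which also appears in the theory of restarted tasks [5].

**Corollary 1.**

*(a) $\bar\lambda_3\ge\sum_kw_kh_3(\theta_k)$.*

*(b) If the law of $T$ is a mixture $\int G_\xi\,\rho(d\xi)$, then*
$$1/\bar\lambda_3\ge\int\frac{\rho(d\xi)}{\bar\lambda_3(G_\xi)} .$$

**Proof.** For (a), we may assume that the right-hand side is positive. Insert the constant vector $X=h_3(A)\mathbf 1/\langle\mathbf 1,h_3(A)\mathbf 1\rangle$ in (3.2).

For (b), take the minimizer in (3.2) and condition on $\xi$. By the law of total variance, the second term of $\mathcal E$ does not increase when $\mathbb EX$ is replaced by $\mathbb E[X\mid\xi]$. Now apply (3.2) to each $G_\xi$. $\Box$

**Remark 1.** For Poisson traffic, the capacity of a mixed population is the weighted harmonic mean of the capacities of its classes. By (b), under reversible platooning this rule never underestimates the capacity.

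We next derive an upper bound. For $\theta>0$ and a bounded function $g=g(T)$, define
$$\Psi_\theta(g)=\max_{r\in\mathbb R}\Big\{\mathbb E\big[e^{-\theta T}(g+r)^2\big]-r^2\Big\}=\mathbb E[g^2e^{-\theta T}]+\frac{(\mathbb E[ge^{-\theta T}])^2}{1-L(\theta)}. \tag{3.5}$$

**Theorem 2.** *For every bounded $g$ with $\mathbb E[g]\ne0$,*
$$\bar\lambda_3\le\frac{\bar q}{(\mathbb E[g])^2}\sum_kp_k\Psi_{\theta_k}(g). \tag{3.6}$$
*If $T$ is bounded and only one $q_i$ is positive, then equality holds for some $g$.*

**Proof.** Assume $\bar\lambda_3>0$, and write $X^*=\sum_kX_ku_k$. Since $K\le A$, every $z\perp\mathbf 1$ satisfies
$$\langle z,K^+z\rangle=\max_u\{2\langle z,u\rangle-\langle u,Ku\rangle\}\ge\langle z,A^{-1}z\rangle .$$
Consequently,
$$1/\bar\lambda_3\ge\sum_k\frac{\mathcal B_{\theta_k}(X_k,X_k)}{\theta_k},\qquad\text{where }\ \mathcal B_\theta(Y,Y')=\mathbb E[e^{\theta T}YY']-\mathbb E[Y]\,\mathbb E[Y'] .$$
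The form $\mathcal B_\theta$ is positive semidefinite. Let $Y_\theta=e^{-\theta T}(g+r)$, where $r$ is the unique number with $r=\mathbb E[Y_\theta]$. Then $\mathcal B_\theta(Y,Y_\theta)=\mathbb E[gY]$ and $\mathbb E[gY_\theta]=\Psi_\theta(g)$. Hence
$$(\mathbb E[gY])^2\le\Psi_\theta(g)\,\mathcal B_\theta(Y,Y).$$
Admissibility means that $\sum_k\omega_kX_k=1$. A second application of Cauchy–Schwarz gives
$$(\mathbb E[g])^2=\Big(\sum_k\omega_k\mathbb E[gX_k]\Big)^2\le\frac1{\bar\lambda_3}\sum_kw_k\theta_k\Psi_{\theta_k}(g),$$
which is (3.6).

Now suppose that $T$ is bounded and that only $q_i$ is positive. Let $g(t)$ be the $i$-th entry of $d_t$, so that $\mathbb E[g]=\gamma$. We have $Dd_t=g(t)D\mathbf 1=g(t)A\mathbf 1$. By (3.4),
$$F_tX^*(t)+A^{-1}(X^*(t)-\mathbb EX^*)=A^{-1}Dd_t=g(t)\mathbf 1 .$$
In coordinates this reads $e^{\theta_kT}X_k-\mathbb E[X_k]=\omega_k\theta_kg$. Hence $X_k=\omega_k\theta_kY_{\theta_k}$ whenever $\omega_k\ne0$. It follows that
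$$\gamma=\sum_k\omega_k\mathbb E[gX_k]=\sum_kw_k\theta_k\Psi_{\theta_k}(g),$$
so the right-hand side of (3.6) equals $1/\gamma$. $\Box$

**Special case.** Let $N=2$ and $q_2=0$. This is the interrupted Poisson process, which is a renewal process [11]. Any $0<\theta_1<\theta_2$ and any $p_1,p_2>0$ with $p_1+p_2=1$ are realized by
$$q_1=p_1\theta_1+p_2\theta_2,\qquad\mu_1=\frac{(q_1-\theta_1)(\theta_2-q_1)}{q_1},\qquad\mu_2=\frac{\theta_1\theta_2}{q_1}. \tag{3.7}$$
Indeed, $A$ then has trace $\theta_1+\theta_2$ and determinant $\theta_1\theta_2$, and (2.1) identifies the weights. For bounded $T$, Theorem 2 and (3.1) give
$$\bar\lambda_3=\bar q\min_{\mathbb E[g]=1}\sum_{k=1}^2p_k\Psi_{\theta_k}(g),\qquad\bar\lambda_1=\bar q\sum_{k=1}^2\frac{p_k}{e^{\theta_k\tau}-1}. \tag{3.8}$$

## 4 The impact of driver behavior

Let
$$y(x)=\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2 .$$
This function is increasing on $(0,\infty)$, with $y(0+)=1$. It is strictly convex, because $(s\coth s)''=2(s\coth s-1)/\sinh^2s>0$. Define
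$$z_0=2-\sqrt2,\qquad c=1/z_0=1+1/\sqrt2,$$
and let $\kappa\approx3.287$ be the solution of $y(\kappa)=2c=2+\sqrt2$.

**Theorem 3.** *Let the MMPP be reversible, and let $T$ be nondegenerate with mean $\tau$.*

*(a) We have $\bar\lambda_2>\bar\lambda_1$ and $\bar\lambda_2\ge\bar\lambda_3$.*

*(b) If $\theta_{\max}\tau\le\kappa$, then $\bar\lambda_2>\bar\lambda_1>\bar\lambda_3$.*

*(c) For every $\kappa'>\kappa$ there are a two-phase MMPP and a two-point distribution of $T$ with $\theta_{\max}\tau=\kappa'$ and $\bar\lambda_3>\bar\lambda_1$.*

*(d) The ratio $\bar\lambda_3/\bar\lambda_1$ is unbounded over two-phase MMPPs and two-point distributions of $T$.*

For (b) we need a single test function in (3.6) that works for all the rates $\theta_k$ at once. The next lemma provides it.

**Lemma 2.** *Let $T$ take the two values $a$ and $b$, where $0<a<\tau<b$ and $\mathbb E[T]=\tau$. Put $g(t)=t-(1-z_0)a$. Then*
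$$\Psi_\theta(g)<\frac{(\mathbb E[g])^2}{e^{\theta\tau}-1}\qquad\text{whenever }0<\theta\tau\le\kappa .$$

**Proof.** Replacing $T$ by $\theta T$ and $g$ by $\theta g$, we may assume that $\theta=1$ and $\tau\le\kappa$. Put $\delta=\tau-a$ and $x=b-\tau$. Then
$$\mathbb P(T=a)=\frac x{x+\delta},\qquad g(a)=z_0a,\qquad\mathbb E[g]=g(\tau)=z_0a+\delta .$$
Write $n_t=g(t)^2/(e^t-1)$. Completing the square gives, for all $r\in\mathbb R$ and $t>0$,
$$r^2-e^{-t}(g(t)+r)^2+n_t=(1-e^{-t})\Big(r-\frac{g(t)}{e^t-1}\Big)^2. \tag{4.1}$$
We use the variable $z=g(\tau)+r$, and put $U(z)=e^\tau(r^2+n_\tau)$. Taking $t=\tau$ in (4.1) shows that $U(z)\ge z^2$. By (3.5), we have to prove that, for every real $z$,
$$x\,e^\delta(z-\delta)^2+\delta\,e^{-x}(z+x)^2<(x+\delta)\,U(z). \tag{4.2}$$

*Eliminating $b$.* Let $\phi(s)=s^2e^{-s}$. Then
$$\phi'(s)=s(2-s)e^{-s},\qquad\phi''(s)=(s-z_0)(s-2-\sqrt2)e^{-s}.$$
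So $\phi'$ increases on $(-\infty,z_0]$, decreases on $[z_0,2]$ and is negative on $(2,\infty)$. Define
$$S(z)=\begin{cases}z_0(2-z_0),&z\le z_0,\\ z(2-z),&z_0\le z\le2,\\0,&z\ge2.\end{cases}$$
Then $S\le1$, and $S$ is nondecreasing on $(-\infty,1]$. For $s\ge z$ we have $e^z\phi'(s)\le S(z)$, with equality for at most one $s$. Integrating over $[z,z+x]$ gives
$$e^{-x}(z+x)^2<z^2+xS(z)\le U(z)+xS(z).$$
Thus (4.2) follows once we show that
$$\Gamma(z):=U(z)-e^\delta(z-\delta)^2\ge\delta S(z)\qquad\text{for all }z. \tag{4.3}$$
By the definition of $U$, and by (4.1) with $t=a$,
$$\Gamma(z)=e^\tau\big[r^2-e^{-a}(g(a)+r)^2+n_\tau\big]=e^\tau\big[n_\tau-n_a+(1-e^{-a})(z-\delta-z_0y(a))^2\big]. \tag{4.4}$$
We distinguish four cases.

*Case 1: $z\ge2$.* By (4.4), it suffices to show that $n_a\le n_\tau$. With $\psi(s)=(e^{1/s}-1)^{-1/2}$, this inequality is
$$\psi(1/a)\le\psi(1/\tau)\,(1+c\delta/a). \tag{4.5}$$
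We have $\psi'(1/t)=\tfrac12t^2e^t(e^t-1)^{-3/2}$. The logarithmic derivative of this expression with respect to $t$ is
$$\frac{4+2t-3y(t)}{2t}.$$
The numerator is concave in $t$. It equals $1$ at $t=0$, and it equals $2\kappa-2-3\sqrt2$ at $t=\kappa$. The latter is positive, since $y(3.2)<2+\sqrt2$ gives $\kappa>3.2$. So $\psi'(1/t)$ increases with $t$ on $(0,\kappa]$, which means that $\psi$ is concave on $[1/\kappa,\infty)$. Therefore
$$\psi(1/a)\le\psi(1/\tau)+\psi'(1/\tau)\frac{\delta}{a\tau}=\psi(1/\tau)\Big(1+\frac{y(\tau)\,\delta}{2a}\Big).$$
As $y(\tau)\le2c$, (4.5) follows.

*Case 2: $z_0+\delta\le z\le2$, or $\max(1,\delta)\le z\le2$.* We claim that
$$\phi(z-\delta)\le\phi(z)-\delta\phi'(z).$$
The function $\phi$ is concave on $[z_0,2]$, so on $[z_0,z]$ it lies below its tangent at $z$. This settles the first range. If $z\ge1$, the value of that tangent at $0$ is $z^2(z-1)e^{-z}\ge\phi(0)$. Since $\phi$ is convex on $[0,z_0]$, it then lies below the tangent on all of $[0,z]$. This settles the second range.

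Multiplying the claim by $e^z$ gives $e^\delta(z-\delta)^2\le z^2-\delta S(z)$. Together with $U(z)\ge z^2$, this proves (4.3).

*Case 3: $1\le z\le2$ and $z<\delta$.* Here $r<g(a)+r=z-\delta<0$, so $r^2\ge e^{-a}(g(a)+r)^2$. By (4.4), and because $\delta>1$,
$$\Gamma(z)\ge e^\tau n_\tau\ge g(\tau)^2\ge\delta^2\ge\delta S(z).$$

*Case 4: $z<z_1:=\min(1,z_0+\delta)$.* Cases 1–3 cover all of $[z_1,\infty)$. By (4.4) and $y(a)\ge1$, the function $\Gamma$ is decreasing on $(-\infty,z_0+\delta]$. Hence
$$\Gamma(z)\ge\Gamma(z_1)\ge\delta S(z_1)\ge\delta S(z).$$
This completes the proof of (4.3). $\Box$

**Proof of Theorem 3.**

*(a)* Jensen's inequality gives $L(x)>e^{-x\tau}$, and hence $h_2(x)>h_1(x)$, for $x>0$. By (3.1), $\bar\lambda_2>\bar\lambda_1$. For $g=1$, the right-hand side of (3.6) equals $\bar\lambda_2$.

*(b)* If $T$ takes two values, Theorem 2 and Lemma 2 give
$$\bar\lambda_3<\bar q\sum_k\frac{p_k}{e^{\theta_k\tau}-1}=\bar\lambda_1 .$$
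A general law $G$ with mean $\tau$ is a mixture of the point mass at $\tau$ and of two-point laws with mean $\tau$. The point mass has weight $G(\{\tau\})$. The law on $\{a,b\}$, with $a<\tau<b$, has weight
$$\frac{(b-a)\,G(da)\,G(db)}{\mathbb E[(T-\tau)^+]} .$$
The two-point laws have positive total weight, because $T$ is nondegenerate. Corollary 1(b) now gives $1/\bar\lambda_3>1/\bar\lambda_1$.

*(c)* Take $\tau=1$ and $\theta_2=\kappa'$. The function $u\mapsto(1-cu)^2/(e^{\theta_2(1-u)}-1)$ has logarithmic derivative $y(\theta_2)-2c>0$ at $u=0$. We can therefore fix $u\in(0,1/c)$ such that
$$\frac{(1-cu)^2}{e^{\theta_2(1-u)}-1}>\frac1{e^{\theta_2}-1}. \tag{4.6}$$
Let $T=1-u$ with probability $1-p$, and $T=1+u(1-p)/p$ with probability $p$. Denote its variance by $\sigma^2$. Every $g$ with $\mathbb E[g]=1$ has the form $g_\beta=1+\beta(T-1)$.

Put $\eta=(1-p)e^{-\theta_2(1-u)}$. Discarding the larger value of $T$ inside the maximum in (3.5) gives
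$$\Psi_{\theta_2}(g_\beta)-\frac1{e^{\theta_2}-1}\ge V_2(\beta):=\frac{\eta\,(1-\beta u)^2}{1-\eta}-\frac1{e^{\theta_2}-1}.$$
By (4.6), we can fix $p>0$ so small that $V_2(c)>0$. Note also that $V_2'(c)<0$.

Next, $\mathbb E[g_\beta^2]=1+\beta^2\sigma^2$ and $\mathbb E[g_\beta T]=1+\beta\sigma^2$. Expanding (3.5) as $\theta_1\downarrow0$ therefore gives
$$\Psi_{\theta_1}(g_\beta)-\frac1{e^{\theta_1}-1}\longrightarrow V_1(\beta):=\sigma^2\big(\beta^2-2\beta+\tfrac12\big).$$
Both sides are quadratic in $\beta$, and the convergence holds coefficient by coefficient. We have $V_1(c)=0$ and $V_1'(c)>0$.

Choose $p_1,p_2>0$ with $p_1+p_2=1$ and $p_1V_1'(c)+p_2V_2'(c)=0$. The strictly convex quadratic $p_1V_1+p_2V_2$ then has minimum $p_2V_2(c)>0$. For sufficiently small $\theta_1$, (3.8) gives $\bar\lambda_3>\bar\lambda_1$ for the MMPP (3.7).

*(d)* Let $T=2$ with probability $p<1/2$, and $T=a=(1-2p)/(1-p)$ otherwise. Then $\tau=1$ and $a<1$. Take $\theta_1=1<\theta_2$, and choose the weights so that the two terms of $\bar\lambda_1$ in (3.8) are equal.

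If $\mathbb E[g]=1$, then $pg(2)\ge\frac12$ or $(1-p)g(a)\ge\frac12$. Since $\Psi_\theta(g)\ge\mathbb E[g^2e^{-\theta T}]$, (3.8) yields
$$\frac{\bar\lambda_3}{\bar\lambda_1}\ge\frac18\min\Big\{\frac{e-1}{e^2p},\ (e^{\theta_2}-1)e^{-\theta_2a}\Big\}.$$
Now take $p$ small, and then $\theta_2$ large. $\Box$

The reversal has a simple explanation. In a dense platoon, only drivers with a short critical gap get through, and a long-gap driver eventually blocks the road. Under Poisson traffic this blocking always outweighs the gain. Under platooning, an occasional empty period clears the blocking driver, and the gain can prevail.

In cases (c) and (d), any demand $\lambda\mathbb E[B]$ strictly between $\bar\lambda_1$ and $\bar\lambda_3$ makes the queue of [1] stable under B$_3$ and unstable under B$_1$. So the delay advantage of B$_1$ over B$_3$ in the examples of [1] does not extend to all two-phase streams.

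**Remark 2.** Part (a) can fail without reversibility. Let the phases $0,1,\dots,n$ be visited cyclically. Phase $0$ has flow $n^2$ and is left at rate $n$. The other phases have flow $0$ and are left at rate $n/\ell$. As $n\to\infty$, the stream consists of bursts of vanishing length, separated by gaps that converge to $\ell$ in mean. Take $\ell=1.1$, and let $T$ be $0.8$ or $1.2$ with equal probabilities. By the renewal reward theorem, $\bar\lambda_1\to1/\ell$, whereas $\bar\lambda_2\to1/(2\ell)$.

## 5 The impact of Markov platooning

Let $\check h_i$ be the largest convex minorant of $h_i$ on $[0,\infty)$.

**Theorem 4.** *Fix the distribution of $T$.*

*(a) For $i=1,2,3$ and $\bar q>0$, the infimum of $\bar\lambda_i$ over all reversible MMPPs with mean flow $\bar q$ equals $\check h_i(\bar q)$. The infimum over two-phase MMPPs is the same.*

*(b) Every reversible MMPP satisfies $\bar\lambda_1\ge h_1(\bar q)$, with strict inequality unless all $q_j$ are equal. If $t\mapsto\mathbb P(T>t)$ is log-concave (increasing failure rate), then also $\bar\lambda_2\ge h_2(\bar q)$ and $\bar\lambda_3\ge h_3(\bar q)$.*

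*(c) Suppose that $T$ is bounded and $2\,\mathbb E[T]\,\mathbb E[T^3]>3(\mathbb E[T^2])^2$. Then, for every sufficiently small $\bar q>0$, some two-phase MMPP with mean flow $\bar q$ has $\bar\lambda_2<h_2(\bar q)$ and $\bar\lambda_3<h_3(\bar q)$.*

**Proof.** *(a)* By (3.1), Corollary 1(a), (2.1) and Jensen's inequality,
$$\bar\lambda_i\ge\sum_kw_kh_i(\theta_k)\ge\check h_i(\bar q).$$
Conversely, $\check h_i(\bar q)$ is the infimum of $\pi_1h_i(q_1)+\pi_2h_i(q_2)$ over all two-point distributions with mean $\bar q$. Fix a two-phase MMPP with such parameters, and replace $Q$ by $\varepsilon Q$. It suffices to prove that
$$\limsup_{\varepsilon\downarrow0}\bar\lambda_i\le\sum_j\pi_jh_i(q_j). \tag{5.1}$$
Since $A=\varepsilon K+D\to D$, this follows for $i=1,2$ from (3.1) and the continuity of $h_i$.

For $i=3$, it is enough to consider sequences $\varepsilon\downarrow0$ along which $1/\bar\lambda_3$ is bounded. Let $X_\varepsilon$ be the minimizer in (3.2), and let $x_\varepsilon=\mathbb EX_\varepsilon$. The second term of $\mathcal E$ is at least $\mathbb E\|X_\varepsilon-x_\varepsilon\|^2/(\varepsilon\|K\|)$. Hence $\mathbb E\|X_\varepsilon-x_\varepsilon\|^2\to0$.

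Fix $M>0$, and let $h_3^M$ be the function $h_3$ for the critical gap $T\wedge M$. The matrices $F_{T\wedge M}\le F_T$ are bounded uniformly in $\varepsilon\le1$. By the triangle inequality, and then by Cauchy–Schwarz with $\langle\mathbf 1,x_\varepsilon\rangle=1$,
$$\bar\lambda_3^{-1/2}\ge\langle x_\varepsilon,\mathbb E[F_{T\wedge M}]\,x_\varepsilon\rangle^{1/2}-o(1)\ge\langle\mathbf 1,h_3^M(A)\mathbf 1\rangle^{-1/2}-o(1).$$
So $\limsup\bar\lambda_3\le\sum_j\pi_jh_3^M(q_j)$. Letting $M\to\infty$ gives (5.1), by monotone convergence.

*(b)* The function $h_1(x)=y(x\tau)/\tau-x$ is strictly convex. By (2.1), the $\theta_k$ have positive variance under the weights $w_k$ unless all $q_j$ are equal. This proves the first claim.

For the second claim, put $Z(x)=\int_0^\infty e^{xt}\,\mathbb P(T>t)\,dt$. Then
$$h_3(x)=1/Z(x),\qquad h_2(x)=1/Z(-x)-x .$$
In the interior of the set where $Z$ is finite, let $V$ be a random variable with density $e^{xt}\mathbb P(T>t)/Z(x)$ on $(0,\infty)$. Differentiating twice gives
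$$(1/Z)''(x)=\frac{2(\mathbb E[V])^2-\mathbb E[V^2]}{Z(x)}. \tag{5.2}$$
The density of $V$ is log-concave, so $V$ has an increasing failure rate. Its coefficient of variation is therefore at most one [6, Chapter 4], and (5.2) is nonnegative.

If the set where $Z$ is finite has a finite right endpoint, then $Z$ increases to infinity there, by log-concavity. In that case $1/Z$ decreases continuously to zero and stays there. Hence $h_2$ and $h_3$ are convex, and (a) applies.

*(c)* At $x=0$ we have $\mathbb E[V]=\mathbb E[T^2]/(2\tau)$ and $\mathbb E[V^2]=\mathbb E[T^3]/(3\tau)$. The assumption makes (5.2) negative at $0$. Thus $h_2$ and $h_3$ are strictly concave on $[0,2\bar q]$ for small $\bar q$. Apply (5.1) with $q_1=2\bar q$, $q_2=0$ and $\pi_1=\pi_2=\frac12$. $\Box$

By (a), the Poisson formula is conservative for all reversible streams with mean flow $\bar q$ if and only if $h_i(\bar q)=\check h_i(\bar q)$.

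## 6 Numerical results

### 6.1 Example 1: the range in which the ordering holds

The examples in [1] have $\mu_1=1/60$ and $\mu_2=1/240$ per second, $q_1=3q_2$ and $\tau=7$ seconds. Then $q_1=15\bar q/7$, and $\theta_{\max}\le q_1+1/48$ in vehicles per second. The condition $\theta_{\max}\tau\le\kappa$ is met whenever $\bar q\le750$ veh/h. In this whole range, Theorem 3(b) gives $\bar\lambda_2>\bar\lambda_1>\bar\lambda_3$ for every nondegenerate critical gap distribution with mean 7 seconds.

### 6.2 Example 2: a reversal of the ordering

As in [1, Example 1], let $T$ be $6.22$ seconds with probability $0.9$ and $14$ seconds with probability $0.1$, so that $\tau=6.998$. In (3.7), take $\theta_1=1/60$ and $\theta_2=1$ per second, and $p_1=0.002$. This is very heavy traffic, with $\bar q\approx3220$ veh/h. Platoons last about 517 seconds on average, and empty periods about 60 seconds.

With $g(6.22)=1-s$ and $g(14)=1+9s$, we find
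$$\sum_kp_k\Psi_{\theta_k}(g)\approx0.018065-0.007185\,s+0.016426\,s^2 .$$
The minimum is approximately $0.01728$, whereas $\sum_kp_k/(e^{\theta_k\tau}-1)\approx0.01708$. By (3.1) and (3.8), the capacities in veh/h are:

| $\bar\lambda_1$ | $\bar\lambda_2$ | $\bar\lambda_3$ |
|---|---|---|
| 55.0 | 58.2 | 55.6 |

Here consistent drivers do better than drivers with a constant gap.

### 6.3 Example 3: platooning that lowers the capacity

In [1, Example 2], $T$ is 5 seconds with probability $0.9$ and 25 seconds with probability $0.1$. Its first three moments are $7$, $85$ and $1675$, and
$$2\cdot7\cdot1675=23450>21675=3\cdot85^2 .$$
By Theorem 4(c), at every sufficiently low major flow some two-phase platooning reduces the capacity for both consistent and inconsistent drivers. By Theorem 4(b), the same platooning increases the capacity for drivers with a constant gap of 7 seconds.
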